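# On solving nonlinear matrix equations of queueing theory at a cost independent of the transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimal nonnegative solution $G$ of $X=\sum_{i=0}^dA_iX^i$, where $d$ is finite and the $A_i$ are nonnegative $k\times k$ matrices with substochastic sum. We prove that $G$ can be approximated with absolute error $\epsilon$ by $O((kd)^4+(kd)^3\log\log\epsilon^{-1})$ exact arithmetic operations and comparisons, with operands of polynomial length on rational data. If $O(kd)$ root extractions are also allowed, every entry can be approximated with relative error $\epsilon$ by $(kd)^{O(1)}+O((kd)^4\log\log\epsilon^{-1})$ exact operations on real numbers. Without roots no such bound is possible. Neither result needs irreducibility or a condition on the drift. As a consequence, for an irreducible M/G/1 type chain with bounded jumps, irreducible phase process and negative drift, the components of the invariant vector can be computed to any relative accuracy, in the same real number model, at a cost independent of the transition probabilities.

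## 1 Introduction

A Markov chain of M/G/1 type with bounded jumps has a transition matrix of the form

$$P=\begin{pmatrix}B_1&B_2&B_3&\cdots\\A_0&A_1&A_2&\cdots\\&A_0&A_1&\cdots\\&&\ddots&\ddots\end{pmatrix},\tag{1}$$

where the blocks are nonnegative $k\times k$ matrices that vanish for indices larger than some $d\ge2$. We use row stochastic matrices, so our formulas are the transposes of those in [9]. Ramaswami's formula [18] expresses the invariant vector $(\pi_0,\pi_1,\ldots)$ in terms of the minimal nonnegative solution $G$ of

$$X=\sum_{i=0}^dA_iX^i.\tag{2}$$

For a finite chain, the cost of computing the invariant vector depends only on the number of states [13]. For (2), the available bounds depend also on the entries of the blocks.

Functional iterations slow down when zeros of $\det(zI-\sum_iA_iz^i)$ approach the unit circle. Favati and Meini [9] proved that, if the starting matrix has some eigenpairs in common with $G$, these no longer affect the asymptotic rate. They had no rule for deciding beforehand how many eigenpairs to use. In one of their examples, the number of iterations ranges from 340 to 83361 according to this choice.

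Faster fixed point iterations are studied in [3]. Logarithmic and cyclic reduction [17], [4] need a number of steps that grows with the logarithm of the inverse spectral gap. Shift techniques move one eigenvalue [15] or, for Riccati equations, a group of eigenvalues [16]. The spectral representation of $G$ [10] presupposes exact eigenvalues. The best general complexity results known to us are those of Etessami, Wojtczak and Yannakakis [8] and of Stewart, Etessami and Yannakakis [19]. Their operation counts are polynomial in $\log\epsilon^{-1}$ and in the bit length of the probabilities.

In this paper we show that spectral information removes the dependence on the data altogether, even when the cost of obtaining it is counted. More precisely, for arbitrary nonnegative blocks with substochastic sum we prove the following.

– Absolute error $\epsilon$ is reached with $O((kd)^4+(kd)^3\log\log\epsilon^{-1})$ arithmetic operations and comparisons (Theorem 6). To our knowledge, this is the first strongly polynomial approximation algorithm for (2).

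– Relative error $\epsilon$ in every entry is reached with $(kd)^{O(1)}+O((kd)^4\log\log\epsilon^{-1})$ operations, of which $O(kd)$ are root extractions (Theorem 11).

Under the usual ergodicity assumptions, the second result extends to the invariant vector (Corollary 12). The dependence on $\epsilon$ in the first result is optimal, and the roots in the second cannot be avoided (Proposition 13).

Only the orders of magnitude of suitably transformed eigenvalues are used. For the first result, a greatest common divisor test tells in advance which of them matter, and those that do can be estimated by rational operations. For the second, we impose a separate set of starting conditions for each order of magnitude, so that errors made on one scale do not spoil the small entries produced on another.

Some of the tools are classical. For tropical roots as estimates of eigenvalues, see [11]. For rational filters and multiple Cayley shifts, see [12], [14]. Lemma 9 is in the spirit of Turán's power sum method.

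All results concern exact arithmetic and finite $d$. We make no claim about floating point stability, nor about the length of the operands in Theorem 11.

Section 2 reduces (2) to a quadratic equation and locates its eigenvalues. Sections 3 and 4 treat absolute and relative accuracy. Section 5 deals with the invariant vector and the lower bounds.

## 2 Reduction to a quadratic equation

The entry $G_{ij}$ is the probability that the chain, started at level 1 in phase $i$, first reaches level 0 in phase $j$. Replace each upward jump by unit steps, recording in the phase how many steps remain. Send any missing mass to a new phase that always moves up. This gives an equation with $d=2$, stochastic sum and order $m=k(d-1)+1$, whose minimal solution contains the original one as a submatrix. We keep the names $A_0,A_1,A_2,G$ and set $n=2m$.

Throughout, $0<\epsilon\le1/16$, $\|\cdot\|$ is the infinity norm, and inequalities between arrays are entrywise. We write

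$$x\lesssim y\ \text{ if }\ x\le2^{P(n)}y,\qquad x\preceq y\ \text{ if }\ x\le2^{2^{P(n)}}y,$$

where the polynomial $P$ depends neither on the data nor on $\epsilon$.

The next lemma uses a path shortening argument from [8] and the martingale method of [5].

**Lemma 1** *Let $0<p\le1/2$ be a lower bound for the positive entries of the $A_i$. Then the positive entries of $G$ are at least $p^{m^3}$. Moreover, let $\Lambda=8mp^{-m}/\epsilon$ and $\tau=\Lambda^{-20}$, and let $G_\tau\le G$ be the minimal solution for the blocks $(1-\tau)A_i$. Then $\|G-G_\tau\|\le\epsilon/2$.*

Proof. Take a shortest path from $(1,i)$ to $(0,j)$. Associate with each level the phases at its last visit before the peak and at its first visit after the peak. These pairs are distinct, for otherwise the path could be shortened. Thus the height is at most $m^2$. Since no state is repeated, the length is at most $m^3$.

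For the second claim, let $(S_t,J_t)$ be the level and phase, and $T$ the hitting time of level 0. For every $t$, the row sums of $G-G_\tau$ are at most $\tau t+\Pr(t<T<\infty)$. The number $b=mp^{-m}$ bounds the mean time needed to enter a closed class of phases. Within such a class, it also bounds the mean time needed to use a given transition.

With probability at least $1-\epsilon/8$, a closed class is entered by time $\Lambda$. Taking $t=\Lambda+\Lambda^{18}$, it therefore suffices to prove $\Pr(\Lambda^{18}<T<\infty)\le\epsilon/8$ for a start in a closed class at a level at most $\Lambda+1$.

If all cycles of the class have zero displacement, the level is a function of the phase. Then $T$ is infinite or has mean at most $b$, and we are done.

Otherwise, let $\mu$ be the drift of the class. Let $w(j)$ be the mean of $S_t-S_0-\mu t$ at the hitting time of a fixed phase, starting from $j$. Then $|w|\le2b$, and the increments of $Y_t=S_t+w(J_t)$ have conditional mean $\mu$. Some transition on a simple cycle changes $Y$ by at least $1/m$.

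Let $\sigma$ be the exit time from $(0,L)$, where $L=\lceil\Lambda^2\rceil$. One of $Y+2b$ and $L+2b-Y$ has nonnegative drift, and it stays in $[0,L+4b]$ up to time $\sigma$. Considering its square, we see that the above transition is used at most $m^2(L+4b)^2$ times on average. Hence $E\sigma\le b(1+m^2(L+4b)^2)\le\Lambda^7$.

If $\mu\le\Lambda^{-7}$, optional stopping gives $L\Pr(S_\sigma=L)\le2\Lambda$. Thus $\Pr(T>\Lambda^8)\le3/\Lambda\le\epsilon/8$.

If $\mu>\Lambda^{-7}$, then $S_t=0$ with $t\ge\Lambda^{18}$ forces the martingale $Y_t-Y_0-\mu t$ below $-\mu t/2$. Its increments are bounded by $\Lambda$. Kolmogorov's inequality on dyadic time intervals bounds the probability of this event by $16\Lambda^2/(\mu^2\Lambda^{18})\le\epsilon/8$. □

We apply the lemma with $\epsilon$ for absolute errors, and with $\epsilon p^{m^3}$ for relative errors. Thus *we may assume that $\|A_0+A_1+A_2\|<1$*. The smallness of $\tau$ will not affect the operation count.

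Let $\widehat G$ be the minimal solution of the equation with $A_0$ and $A_2$ exchanged. Then $\|G\|,\|\widehat G\|<1$. Put

$$V=\binom IG,\quad\widehat V=\binom{\widehat G}I,\quad Z=\begin{pmatrix}I&I\\A_0&A_1-A_2-I\end{pmatrix}^{-1}\begin{pmatrix}I&-I\\-A_0&I-A_1-A_2\end{pmatrix},$$

and $\gamma(z)=(1-z)/(1+z)$. The matrix $(V|\widehat V)$ is nonsingular, and the two matrix equations give

$$ZV=V\gamma(G),\qquad Z\widehat V=-\widehat V\gamma(\widehat G).\tag{3}$$

The function $\gamma$ is its own inverse, $\gamma(-z)=1/\gamma(z)$, and

$$|\gamma(z)|\le\exp\big(-2\operatorname{Re}z/(1+|z|)^2\big)\quad\text{for }\operatorname{Re}z\ge0.\tag{4}$$

**Lemma 2** *For each eigenvalue $\lambda$ of $G$ or $\widehat G$ there is an integer $1\le q\le7n$ such that $|1-\lambda^q|\le n(1-|\lambda^q|)$. The same inequality then holds for all multiples of $q$.*

Proof. By the theorem of Dmitriev and Dynkin [7], the eigenvalues of a stochastic matrix of order $m+1$ satisfy $|\operatorname{Im}\xi|\le(1-\operatorname{Re}\xi)\cot\frac{\pi}{m+1}$. Adding an absorbing state, we obtain $|1-\xi|\le m(1-\operatorname{Re}\xi)$ for every power $\xi$ of $\lambda$.

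By Dirichlet's theorem, there is $q\le14m$ such that $\xi=\lambda^q$ has $|\arg\xi|\le1/(2m)$. If $|1-\xi|\ge1/m$, then $1-|\xi|\ge|1-\xi|/2$. Otherwise,

$$2(1-|\xi|)\ge2(1-\operatorname{Re}\xi)-|1-\xi|^2\ge|1-\xi|/m.$$

The last claim follows from $|1-\xi^r|\le|1-\xi|\sum_{i<r}|\xi|^i$. □

Finally, let $D(z)=\sum c_iz^i$ be monic of degree $n$, with $c_0\ne0$. Its *tropical roots* are the numbers $\rho>0$ at which the maximum $\widehat D(\rho)=\max_i|c_i|\rho^i$ is attained at least twice. There are at most $n$ of them, each of the form $|c_i/c_j|^{1/(j-i)}$. None exceeds $n$ times the largest modulus of a zero. The modulus of every zero is within a factor 3 of a tropical root, since elsewhere the largest term of $D$ exceeds the sum of the others.

## 3 Absolute accuracy and choice of the eigenvalues

In this section only arithmetic operations and comparisons are used. Tropical roots are never evaluated. A comparison involving them is made by raising both sides to a suitable power, at cost $O(\log n)$.

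Define

$$\varphi(\lambda)=\sum_{q=1}^{7n}\frac{1+\lambda^q}{1-\lambda^q},\qquad H=\sum_{q=1}^{7n}\big((I+Z)^q-(I-Z)^q\big)^{-1}\big((I+Z)^q+(I-Z)^q\big).$$

By (3), $HV=V\varphi(G)$ and $H\widehat V=-\widehat V\varphi(\widehat G)$. Each term of $\varphi$ has positive real part in the unit disc. At an eigenvalue $\lambda$, Lemma 2 gives $\operatorname{Re}\varphi(\lambda)\ge1/(7n^3(1-|\lambda|))$, while $|\varphi(\lambda)|\le14n/(1-|\lambda|)$. Hence the eigenvalues $\zeta$ of $H$ satisfy

$$0<|\zeta|\le\kappa|\operatorname{Re}\zeta|,\qquad\kappa=100n^4.\tag{5}$$

Let $D(z)=\det(zI-H)$ and $W(z)=z\operatorname{adj}(zI-H)=\sum_{i=1}^nW_iz^i$. Since $W_n=I$, a norm is defined by

$$\|v\|_*=\max_{i,\rho}\ \|W_iv\|\,\rho^i/\widehat D(\rho),$$

where $\rho$ ranges over the tropical roots of $D$.

**Lemma 3** *Let $\Psi$ be a rational function, defined at $H$ and bounded by 1 in the right half-plane. Then $\|\Psi(H)Ve_j\|_*\lesssim1$ for every $j$.*

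Proof. First, $\|f(G)\|\le6^m$ whenever $f$ is analytic and bounded by 1 in the unit disc. Indeed, for an eigenvalue $\lambda$ write $f=f(\lambda)+b_\lambda f_1$, with $b_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$. Then $|f_1|\le2$, and the Taylor series gives $\|b_\lambda(G)\|\le3$. Repeat this with $f_1$ and the other eigenvalues. The last remainder vanishes at $G$ by the Cayley–Hamilton theorem.

For real $z\in[-\rho,0]$, apply this bound to $f=z\Psi(\varphi)/(z-\varphi)$. We obtain

$$\|W(z)\Psi(H)Ve_j\|\le6^m|D(z)|\lesssim\widehat D(\rho).$$

Interpolation at $n+1$ equispaced points bounds the coefficients as required. □

The norm $\|\cdot\|_*$ is a weighted maximum of $n^2$ linear forms. For a matrix with $r$ independent columns and weighted rows, Gaussian elimination with partial pivoting selects $r$ rows. Every weighted row is a combination of the selected ones, with coefficients of total modulus at most $2^r$. The weights enter only the comparisons.

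Apply this to the $n^2$ forms, and let $v_1,\ldots,v_n$ be the basis dual to the selected unweighted forms. Then

$$v=\sum_j\xi_jv_j\quad\text{implies}\quad|\xi_j|\,\|v_j\|_*\le2^n\|v\|_*.\tag{6}$$

Fix a small $\eta>0$ and a tropical root $\rho$. Call an index $i$ *significant* for a scalar or vector polynomial $\sum p_iz^i$ if $\|p_i\|\rho^i\ge\eta\max_l\|p_l\|\rho^l$. For each of the polynomials $D,Wv_1,\ldots,Wv_n$, take all differences of its significant indices. We call $\rho$ *visible* if all these differences together have greatest common divisor 1.

**Lemma 4** *If $\rho$ is visible, a number $s\in[\rho/2,2\rho]$ with $D(-s)\ne0$ can be computed in $O(n^2+n\log\log\eta^{-1})$ operations.*

Proof. Write 1 as a sum of the differences. The terms can be ordered so that all partial sums lie in $(-n,n]$. Hence $2n$ terms suffice, and a graph search finds them.

For significant $i,l$, the ratio $\|p_l\|/\|p_i\|$ is within a factor $\eta^{-1}$ of $\rho^{i-l}$. The product $s_0$ of the corresponding ratios is thus within a factor $\eta^{-2n}$ of $\rho$. Binary search on $j$, using precomputed repeated squares of 2, gives $s_1=2^js_0$ with $s_1\le\rho<2s_1$. One of the numbers $s_1(1+i/n)$, $0\le i\le n$, is as required. □

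Set $\Psi(z)=\prod_s\gamma(z/s)^M$, with one factor for each visible root. Here $M$ is the least power of two with $(1-1/(12\kappa))^M\le\eta$. Let $\Theta=(-G|I)$, so that $\Theta\binom{e_j}{x}=x-Ge_j$.

**Theorem 5** *There is a polynomial $P$ such that, for $\eta\le2^{-P(n)}$ and every $v$,*

$$\|\Theta v\|\lesssim\eta\max\{\|v\|_*,\|\Psi(H)v\|_*\}.$$

Proof. Surround each eigenvalue $\zeta$ of $H$ in the left half-plane by the open disc of radius $|\zeta|/(8n\kappa)$. Let $\Omega$ be a connected component of the union, and $P_\Omega$ the corresponding spectral projector. Since $\Theta V=0$, we have $\Theta=\sum_\Omega\Theta P_\Omega$. It suffices to bound one term.

Fix an eigenvalue $\zeta\in\Omega$ and a tropical root $\rho$ within a factor 3 of $|\zeta|$. There are at most $m$ discs, so $|z-\zeta|\le|\zeta|/(4\kappa)$ on $\overline\Omega$, and $\partial\Omega$ has length at most $|\zeta|$. By (5),

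$$\rho/4\le|z|\le4\rho,\qquad\operatorname{Re}z\le-|z|/(2\kappa)\qquad(z\in\overline\Omega).$$

On $\partial\Omega$, every eigenvalue $\zeta'$ satisfies $|z-\zeta'|\gtrsim|z|+|\zeta'|$. Therefore

$$|D(z)|\gtrsim\widehat D(\rho),\qquad\|z(zI-H)^{-1}v\|\lesssim\|v\|_*\qquad(z\in\partial\Omega).\tag{7}$$

Suppose $\rho$ is visible. By (4), $|1/\Psi|\le\eta$ on $\overline\Omega$. Hence (7) and

$$P_\Omega v=\frac1{2\pi i}\int_{\partial\Omega}\Psi(z)^{-1}(zI-H)^{-1}\Psi(H)v\,dz$$

give $\|P_\Omega v\|\lesssim\eta\|\Psi(H)v\|_*$.

Suppose $\rho$ is not visible, and let $r\ge2$ be the greatest common divisor. Choose an $r$th root of unity $\omega$ that rotates $\overline\Omega$ into the open right half-plane. For $r=2$ take $\omega=-1$, and otherwise arrange that $|\arg(\omega\zeta)|\le\pi/3$.

The significant indices of each polynomial lie in a single class modulo $r$. Thus, on $\partial\Omega$, replacing $z$ by $\omega z$ multiplies $D(z)$ and $W(z)v_j$ by fixed powers of $\omega$, up to errors $\lesssim\eta\widehat D(\rho)$ and $\lesssim\eta\widehat D(\rho)\|v_j\|_*$ respectively. By (7), the quotient $F(z)=z(zI-H)^{-1}v_j$ satisfies

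$$\|F(z)-\omega^aF(\omega z)\|\lesssim\eta\|v_j\|_*\qquad(z\in\partial\Omega)$$

for some integer $a$. Since $\Theta V=0$, the function $\Theta F$ has no poles in the right half-plane. Consequently,

$$\Theta P_\Omega v_j=\frac1{2\pi i}\int_{\partial\Omega}\Theta\big(F(z)-\omega^aF(\omega z)\big)\frac{dz}z,$$

which has norm $\lesssim\eta\|v_j\|_*$. Now (6) gives $\|\Theta P_\Omega v\|\lesssim\eta\|v\|_*$. □

**Theorem 6** *Let $A_0,\ldots,A_d$ be nonnegative $k\times k$ matrices with substochastic sum. A matrix $X$ with $\|X-G\|\le\epsilon$ can be computed by*

$$O\big((kd)^4+(kd)^3\log\log\epsilon^{-1}\big)$$

*arithmetic operations and comparisons. If the blocks and $\epsilon$ are rational, all computed numbers have length polynomial in that of the input.*

Proof. Make the reductions of Section 2. For $v=\binom{e_j}{x}$, the maximum in Theorem 5 is a weighted maximum of $2n^2$ affine functions of $x$, whose linear parts have rank $m$. Select $m$ of them by partial pivoting, and choose $x$ so that they vanish.

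The resulting value is at most $1+2^m$ times the value at $x=Ge_j$, which is $\lesssim1$ by Lemma 3. Hence $\|x-Ge_j\|\lesssim\eta$. It suffices to take $\eta=2^{-P(n)}\epsilon$ for a suitable polynomial $P$.

The matrix $H$, the polynomials $D$ and $W$ (by the Faddeev–LeVerrier recursion), the eliminations and the visibility tests cost $O(n^4)$. The matrices $W_i\Psi(H)$ cost $O(n^4+n^3\log M)$, where $\log M=O(\log n+\log\log\epsilon^{-1})$.

The algorithm has a fixed number of stages. Each produces ratios of minors, or sums and products of at most $n^{O(1)}\log\epsilon^{-1}$ earlier matrices or numbers. This gives the bound on the lengths. □

## 4 Relative accuracy and choice of the starting approximation

By a *solution on $[0,L]$* we mean a sequence of vectors such that

$$u(x)=A_0u(x-1)+A_1u(x)+A_2u(x+1),\qquad0<x<L.$$

It is the mean of its end values under the exit distribution, and it has a unique representation $u(x)=G^xc+\widehat G^{L-x}\hat c$. The nonnegative matrices expressing $u(1)$ and $u(L-1)$ through the end values cost $O(m^3\log L)$, since two intervals can be joined by solving one linear system.

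Performing $T$ steps of the iteration $X\mapsto(I-A_1-A_2X)^{-1}A_0$ from $X_0$ amounts to finding the map $u(0)\mapsto u(1)$ under the condition $u(T+1)=X_0u(T)$. We shall give the starting approximation implicitly, by $m$ linear conditions on $u(T)$ and $u(T+1)$.

### Comparing passage probabilities on different scales

Let $N=(7n)!$, and observe the chain only at the levels divisible by $N$. The new blocks cost $O(m^3\log N)$, and their sum still has norm less than 1. The matrices $G$, $\widehat G$ and the rate matrix $R=A_2(I-A_1-A_2G)^{-1}$ are replaced by their $N$th powers.

Moreover, $G=F_0+F_1G^N$, where $F_0,F_1\ge0$ are the exit matrices from level 1 in $[0,N]$. Thus relative accuracy for $G^N$ implies the same accuracy for $G$. *In the rest of this section, the notation refers to the new chain.* By Lemma 2, the eigenvalues of $Z$ now satisfy

$$0<|\zeta|\le n|\operatorname{Re}\zeta|,\qquad|\zeta|\le n.\tag{8}$$

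**Lemma 7** *Let $\alpha_0=2N\log_2m$. For integers $x\ge t\ge1$ we have $G^x\preceq(x/t)^{\alpha_0}G^t$, and likewise for $R$.*

Proof. Let $Y\ge0$ have order $m$ and spectral radius at most 1, so that its cycles have weight at most 1. A path of length at least $N$ contains $m\cdot m!$ disjoint pieces of length $m$, each containing a cycle. At least $m!$ of these cycles have the same length. Removing some of them shortens the path by exactly $m!$ without decreasing its weight. By repetition, $Y^{2N}\le m^{2N}Y^N$.

Taking for $Y$ a power of the old $G$, we get $G^{2r}\le m^{2N}G^r$ for all $r$. For $r\le t$, multiplication by $G^{t-r}$ gives $G^{t+r}\le m^{2N}G^t$. Iterating proves the claim. The proof for $R$ is the same. □

For $x,y\ge1$, let $\Phi(x,y)_{ll'}$ be the probability of visiting $(y,l')$ before level 0, starting from $(x,l)$. Write $\langle x,y\rangle=\min\{x/y,y/x\}$, and put

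$$\alpha=2\alpha_0+1,\qquad\beta=(n^4+1)\alpha,\qquad T=2^{n^4+4}.$$

For a fixed phase $j$, define the vectors

$$h_i(x)=\sup_{t\ge T/2^i}\langle x,t\rangle^{\beta-i\alpha}G^te_j,\qquad0\le i\le n^4+1.$$

Clearly $\langle x,y\rangle^\beta h_i(y)\le h_i(x)$.

**Lemma 8** *For $i\le n^4$ and $x,y\ge T$,*

$$\Phi(x,y)h_i(y)\preceq h_{i+1}(x),\qquad\Phi(1,y)h_i(y)\preceq Ge_j.$$

Proof. Let $\Gamma(x,y)$ be the matrix of mean numbers of visits before level 0, and let $z=\min\{x,y\}$. Splitting at the lowest level visited gives

$$\Gamma(x,y)=\sum_{a=0}^{z-1}G^{x-z+a}\,\Gamma(1,1)\,R^{y-z+a}.$$

For an integer $r\ge1$, put

$$z'=1+\lceil(z-1)/r\rceil,\quad x'=z'+\lceil(x-z)/r\rceil,\quad y'=z'+\lceil(y-z)/r\rceil.$$

By Lemma 7, comparing the term $a$ with the term $\lceil a/r\rceil$, we get $\Gamma(x,y)\preceq r^\alpha\Gamma(x',y')$. Now $\Phi(x,y)_{ll'}=\Gamma(x,y)_{ll'}/\Gamma(y,y)_{l'l'}$, and the denominator increases with $y$. Since $y'\le y$,

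$$\Phi(x,y)\preceq r^\alpha\Phi(x',y').$$

Consider the term $t$ in $h_i(y)$. By Lemma 7 we may suppose $t\le y$. Take $r=\lceil4y/t\rceil$, so that $t/5\le y'\le t/2$. For $0\le\Delta\le t/2$ we have $G^t\preceq G^{y'+\Delta}$ and $\Phi(x',y')\le\Phi(x'+\Delta,y'+\Delta)$. The Markov property then gives

$$\Phi(x,y)_{ll'}\,(t/y)^{\beta-i\alpha}(G^t)_{l'j}\preceq r^{-(\beta-(i+1)\alpha)}(G^{x'+\Delta})_{lj}.$$

For $x\ge T$, take $\Delta=T/2^{i+1}$ and observe that $\langle x,x'+\Delta\rangle\ge1/r$. For $x=1$, we have $x'=1$ and we take $\Delta=0$. □

### Separating the scales

Compute the tropical roots $\rho$ of $\det(zI-Z)$. This is the only step that extracts roots. Merge the intervals $[\rho/6,6\rho]$ into disjoint intervals $[a_s,b_s]$, with $a_1>a_2>\cdots$. Then $b_s\le36^na_s$ and $b_s\le6n^2$, and every eigenvalue has modulus in some $[2a_s,b_s/2]$. The spectrum is therefore covered by the *cells*

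$$\mathcal D_s^\pm=\{\zeta:\ \tfrac32a_s\le|\zeta|\le\tfrac23b_s,\ \ \pm\operatorname{Re}\zeta\ge|\zeta|/(2n)\}.$$

We say that these cells have *size* $b_s$.

Given an integer $L\ge n$, we may replace all cells of size at most $1/(4L)$ by one *central cell*, to which we assign size $1/(4L)$. It is the disc centered at 0 whose radius is the minimum of $1/(4L)$ and the $a_s$ of the remaining cells.

The *step* of a cell of size $b$ is $\delta=\max\{1,\lfloor\theta/b\rfloor\}$, where $\theta=c_0n^{-3}$ and $c_0$ is a small absolute constant.

By (3), $Z$ acts on solutions through $c\mapsto\gamma(G)c$ and $\hat c\mapsto-\gamma(\widehat G)\hat c$. This agrees with its action on each pair $\binom{u(x)}{u(x+1)}$. Write $u_{\mathcal D}$ for the spectral component of $u$ in a cell, and $fu_{\mathcal D}$ for $f(Z)u_{\mathcal D}$. The forward shift acts as $\gamma$ on the cells $\mathcal D_s^+$ and on the central cell. The backward shift acts as $1/\gamma$ on the cells $\mathcal D_s^-$.

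**Lemma 9** *Let $f$ be analytic on a cell $\mathcal D$ of step $\delta$. For every solution $u$ defined at the levels involved,*

$$|(fu_{\mathcal D})(x)|\lesssim\sup_{\mathcal D}|f|\ \max_{0\le i\le n}|u(x\pm i\delta)|$$

*entrywise. The minus sign is taken for the cells $\mathcal D_s^-$, and the plus sign otherwise.*

Proof. By symmetry, consider the plus sign. The shift $S$ by $\delta$ levels acts as $w=\gamma(\zeta)^\delta$. Let $b$ be the size of the cell. The eigenvalues in $\mathcal D$ are at distance $\gtrsim b$ from its boundary, and $\delta b\gtrsim1$.

We claim that their images under $w$ have a neighborhood $\mathcal U$, of radius $\gtrsim1$, with two properties. It is the univalent image of a part of $\mathcal D$, and its chordal distance from the images of the other eigenvalues is $\gtrsim1$.

For $\delta=1$, this holds because $\gamma$ preserves chordal distances. For $\delta>1$, the map $w$ multiplies distances in the disc $|\zeta|\le1/(4\delta)$ by $\delta$, up to absolute constants. By (4) and (8), eigenvalues outside this disc have $|\log|w||\ge cn^{-3}$, whereas $|w-1|=O(\theta)$ on $\mathcal D$. This proves the claim.

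Let $q(w)=\prod(\xi w-\xi')$, with one factor for each eigenvalue outside $\mathcal D$, counted with multiplicity. Here $\xi'/\xi$ is the image of that eigenvalue, possibly infinite, and $\max\{|\xi|,|\xi'|\}=1$. Then $q(S)$ annihilates the other components, and $|q|\gtrsim1$ on $\mathcal U$.

Let $r$ be the Hermite interpolant of $f/q$, regarded as a function of $w$, at the images of the eigenvalues in $\mathcal D$. By Hermite's integral formula, its coefficients are $\lesssim\sup|f|$. Finally, $(fu_{\mathcal D})(x)=(r(S)q(S)u)(x)$. □

Let $P_s$ be the spectral projector of $Z$ for $\mathcal D_s^-$, and $n_s$ its rank, so that $\sum n_s=m$. We approximate $P_s$ by means of

$$f_{s,M}(\zeta)=\frac1{\big(1+\gamma(-\zeta/a_s)^M\big)\big(1+(a_s/\zeta)^M\big)\big(1+(\zeta/b_s)^M\big)}.$$

For a power of two $K$, fixed below, put also

$$r_s(\zeta)=\prod_{t\le s}\gamma(\zeta/a_t)^K,\qquad g_s=\frac1{1+r_s},\qquad L_s=\Big\lceil K\sum_{t\le s}a_t^{-1}\Big\rceil.$$

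Let $\chi_s$ be the indicator of $\mathcal D_s^-$, and $\vartheta=\min\{|\zeta|/a_s,b_s/|\zeta|\}$. On the cells with index $t\ne s$ we have $\vartheta\le2/3$, and (4) gives $1-\min\{|\gamma(\zeta/a_s)|,|\gamma(\zeta/a_s)|^{-1}\}\gtrsim\vartheta$. Therefore

$$\begin{aligned}|f_{s,M}-\chi_s|&\lesssim\exp(-2^{-O(n)}M),&|g_s|&\lesssim1&&\text{on }\mathcal D_s^\pm,\\|f_{s,M}|&\lesssim\vartheta^{M-1},&|g_s|&\lesssim\vartheta^{-1}&&\text{on }\mathcal D_t^\pm,\ t\ne s.\end{aligned}\tag{9}$$

### Selecting the starting conditions

Define

$$E_s=\begin{pmatrix}(I|0)\,g_s(Z)\\(0|I)\,(I-g_s(Z))\end{pmatrix}.$$

Every row of $E_s$, and every component of a vector of length $2m$, belongs to one phase. For such a vector, a subvector or a whole solution, let $[v]\in\mathbb R^m$ list the largest modulus occurring in each phase.

Let $(\Pi_s)_{ll'}$ be the largest probability, over starting levels in $[0,L_s+1]$ and starting phase $l$, of first meeting an endpoint in phase $l'$. The diagonal entries of $\Pi_s$ equal 1.

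We shall use the following fact, obtained by erasing loops. If $Y\ge0$ has order $r$ and $\|Y\|\le1/2$, then

$$(I-Y)^{-1}\le2^r\sum_{i<r}Y^i.\tag{10}$$

**Lemma 10** *There is a power of two $K\lesssim1$ with the following property. For each $s$ one can compute, in $n^{O(1)}$ operations, a matrix $C_s$ made of $n_s$ rows of $E_s$ such that*

$$[f(Z)y]\lesssim\sup_{\mathcal D_s^-}|f|\ \Pi_s^{n^2}[C_sy]$$

*for every $y$ in the range of $P_s$ and every $f$ analytic on $\mathcal D_s^-$.*

Proof. We omit the index from $L,r,g,E,\Pi$, and use the central cell associated with $L$. The constants below do not depend on $K$. For large $K$, all the cells in use satisfy $n\delta\le L$. Applying Lemma 9 at an endpoint, with $f$ multiplied by powers of $\gamma^{\pm1}$, gives

$$[fu_{\mathcal D}]\lesssim\sup_{\mathcal D}|f|\,[u]\tag{11}$$

for all solutions on $[0,L+1]$.

On the central cell and on the remaining cells $\mathcal D_t^+$ we have

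$$|r-\gamma^L|\lesssim K^{-1/2}.\tag{12}$$

Indeed, if $|\zeta|\le a_sK^{-1/2}$, this follows from $\log\gamma(z)=-2z+O(z^3)$ and $|\gamma^L|\le2$. Otherwise (4) bounds both $|r|$ and $|\gamma^L|$ by $\exp(-2^{-O(n)}K^{1/2})$; for $r$, use the factor of index $\min\{s,t\}$. By symmetry, $|r^{-1}-\gamma^{-L}|\lesssim K^{-1/2}$ on the remaining cells $\mathcal D_t^-$.

Associate with $v\in\mathbb R^n$ a solution $u$ on $[0,L+1]$ as follows. For the cells $\mathcal D_t^-$, the pair formed by $u_{\mathcal D}$ at levels $L,L+1$ is $(I-g(Z))v_{\mathcal D}$. For the other cells, the pair at levels $0,1$ is $g(Z)v_{\mathcal D}$. This correspondence is bijective and commutes with $Z$.

Since $1-g=rg$, the two blocks of $Ev-\binom{u(0)}{u(L+1)}$ are

$$\sum_{\mathcal D=\mathcal D_t^-}\big((r^{-1}-\gamma^{-L})u_{\mathcal D}\big)(L)\qquad\text{and}\qquad\sum_{\text{other }\mathcal D}\big((r-\gamma^L)u_{\mathcal D}\big)(1).$$

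By (11) and (12), their moduli are $\lesssim K^{-1/2}[u]$. On the other hand, $[u]\le\Pi(|u(0)|+|u(L+1)|)$. For a sufficiently large $K\lesssim1$, (10) therefore gives

$$[Ev]\lesssim[u]\lesssim\Pi^m[Ev].\tag{13}$$

In particular, $E$ is nonsingular. By (11) and (13), the four blocks of $Q=EP_sE^{-1}$ have modulus $\lesssim\Pi^m$.

On the central cell we have $|\zeta|\le a_s/(4K)$, so $f_{s,K}$ is analytic there and bounded by $2^{-K}$. Together with (9), (11) and (13), this shows that the computable matrix $Q'=Ef_{s,K}(Z)E^{-1}$ satisfies $\|Q'-Q\|\lesssim K^{-1/2}$.

Since $Q$ is a projector of rank $n_s$, its trace is $n_s$ and its principal minors of order $n_s$ sum to 1. For large $K\lesssim1$, the trace of $Q'$ thus determines $n_s$. We now decide, one index at a time, whether to include it in a set $J$ of cardinality $n_s$. At each decision, we keep the alternative for which the sum of the compatible principal minors of $Q'$ has larger modulus.

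Each such sum is a coefficient in $t$ of $\det(\Delta_0+Q'\Delta_1)$, where $\Delta_0,\Delta_1$ are diagonal. Their entries are $(0,1)$ for an included index, $(1,0)$ for an excluded one, and $(1,t)$ for an undecided one. Each decision loses at most a factor 2. Hence, for large $K\lesssim1$, we obtain $|\det Q_{JJ}|\ge2^{-n-1}$.

Let $C_s$ consist of the rows of $E$ indexed by $J$. For $y$ in the range of $P_s$,

$$Ey=Q_{:,J}\,Q_{JJ}^{-1}\,C_sy.$$

By the Cayley–Hamilton theorem, $Q_{JJ}^{-1}$ is a polynomial in $Q_{JJ}$ of degree less than $n$, with coefficients $\lesssim1$. Thus $[Ey]\lesssim\Pi^{mn}[C_sy]$. Apply (13), and then (11) to the function $f/(1-g)=f(1+r^{-1})$, whose modulus on $\mathcal D_s^-$ is at most $2|f|$. □

**Theorem 11** *Let $A_0,\ldots,A_d$ be nonnegative $k\times k$ matrices with substochastic sum, and let $G$ be the minimal nonnegative solution of (2). A matrix $X$ with $|X-G|\le\epsilon G$ can be computed by*

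$$(kd)^{O(1)}+O\big((kd)^4\log\log\epsilon^{-1}\big)$$

*arithmetic operations and comparisons on real numbers, together with at most $2kd$ extractions of roots of order at most $2kd$.*

Proof. It suffices to treat the reduced chain of this section. Let $\delta_s$ be the step of $\mathcal D_s^\pm$, and set $x_s=T-1+\delta_s$. Then $1\lesssim x_sb_s\lesssim1$ and $L_s\lesssim x_s$.

Given a small $\eta>0$, (9) provides a power of two $M$ such that

$$(1+|g_s|)\,|f_{s,M}-\chi_s|\le\eta\langle x_s,x_t\rangle^\beta\quad\text{on }\mathcal D_t^\pm\tag{14}$$

for all $s,t$, with $\log M=n^{O(1)}+O(\log\log\eta^{-1})$.

The algorithm finds the solution $u$ on $[0,T+1]$ with $u(0)=e_j$ and

$$C_sf_{s,M}(Z)v=0\quad\text{for all }s,\qquad v=\binom{u(T)}{u(T+1)}.\tag{15}$$

It returns $u(1)$ as column $j$ of $X$. The conditions (15) are $m$ linear equations for $u(T+1)$. We show that they have a unique solution, and estimate the error.

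Let $u$ satisfy (15), with $u(0)$ arbitrary, and let $y_s$ be its component in $\mathcal D_s^-$. Then

$$u(x)=G^xu(0)+\sum_su_s(x),\qquad u_s(x)=y_s(x)-G^xy_s(0).$$

If $\delta_s>1$, the powers $\gamma^i$ with $|i|\le\delta_s$ are bounded by 2 on $\mathcal D_s^\pm$, and $y_s$ extends upwards. In all cases, $u_s$ is a solution on $[0,x_s]$ that vanishes at 0. With $\sigma_s=\Pi_s^{n^2}[C_sP_sv]$, Lemma 10 gives $|y_s(x)|\lesssim\sigma_s$ for $0\le x\le x_s$.

Define a block matrix $\mathcal K$ by

$$\mathcal K_{st}=\sup_{x,y\ge T}\ \langle x_s,x\rangle^\beta\,\Phi(x,y)\,\langle y,x_t\rangle^\beta.$$

Its order is at most $mn$, its entries lie in $[0,1]$, and $\mathcal K_{st}\ge\langle x_s,x_t\rangle^\beta I$. Translating paths upwards by $x_s$ shows that $\Pi_s\preceq\mathcal K_{ss}$ and $G^{x_s}\preceq\mathcal K_{ss}$. Consequently,

$$|u_s(x)|\le\Phi(x,x_s)\,|u_s(x_s)|\preceq\Phi(x,x_s)\,\mathcal K_{ss}\sigma_s,\qquad1\le x\le x_s.\tag{16}$$

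Let $\sigma=(\sigma_s)$ and $q=(G^{x_s}|u(0)|)$. We claim that, for $\mathcal D=\mathcal D_t^\pm$ and $f$ analytic on $\mathcal D$,

$$[f(Z)v_{\mathcal D}]\preceq\sup_{\mathcal D}|f|\,(\mathcal K^2\sigma+q)_t.\tag{17}$$

For $\mathcal D_t^-$, this is Lemma 10. For $\mathcal D_t^+$, apply Lemma 9 at level $x_t$ to $f\gamma^{T-x_t}$ and $f\gamma^{T+1-x_t}$, separately for each summand of $u$. The sampled levels $x$ lie in $[x_t,(n+1)x_t]$. There are three cases.

– The summand $G^xu(0)$ contributes $\preceq q_t$, by Lemma 7.

– If $x_s\ge x_t+n\delta_t$, then $u_s$ contributes $\preceq\mathcal K_{ts}\mathcal K_{ss}\sigma_s$, by (16).

– Otherwise, we sample $-G^xy_s(0)$, which has the same component in $\mathcal D_t^+$ as $u_s$. It contributes $\preceq\mathcal K_{ts}\sigma_s$, because $G^x\le\Phi(x+x_s,x_s)$ and $x+x_s\le(2n+2)x_t$.

This proves (17).

By (15), $C_sP_sv=C_s(P_s-f_{s,M}(Z))v$. Each row of $C_s$ is the corresponding row of $g_s(Z)$ or $I-g_s(Z)$. Hence (14) and (17) yield

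$$\sigma\preceq\eta\,\mathcal K^{n^2+3}(\sigma+q).$$

Take $\eta=2^{-2^{P(n)}}\epsilon$, with a sufficiently large polynomial $P$. By (10), and since $(n^2+3)mn<n^4$,

$$\sigma\preceq\eta\,\mathcal K^{n^4-1}q.$$

If $u(0)=0$, then $\sigma=0$, and so $u=0$. The system is therefore nonsingular.

If $u(0)=e_j$, then $q_s\le h_0(x_s)$. Induction with Lemma 8 gives $(\mathcal K^iq)_s\preceq h_i(x_s)$ for $i\le n^4$. By (16) and the second inequality of Lemma 8,

$$|u(1)-Ge_j|\preceq\eta\sum_s\Phi(1,x_s)\,h_{n^4}(x_s)\preceq\eta\,Ge_j.$$

For $P$ large enough, this is the required accuracy.

The matrices $f_{s,M}(Z)$, at most $n$ in number, cost $O(n^3\log M)$ each by repeated squaring. All other steps cost $n^{O(1)}$. □

## 5 The invariant vector and lower bounds

We return to the original $k\times k$ blocks, and denote by $\mathbf e$ the vector of ones.

**Corollary 12** *Suppose that the matrix (1) and $A=\sum_iA_i$ are stochastic and irreducible. Let $\nu$ be the invariant probability vector of $A$, and assume that $\mu=\nu\sum_i(i-1)A_i\mathbf e<0$. Then all entries of $\pi_0,\ldots,\pi_r$ can be computed with relative error $\epsilon$ by $(kd)^{O(1)}(r+\log\log\epsilon^{-1})$ operations of the kinds allowed in Theorem 11.*

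Proof. Put

$$U_i=\sum_{j>i}A_jG^{j-i-1},\qquad\bar B_i=\sum_{j>i}B_jG^{j-i-1},\qquad U=\sum_{i\ge0}U_i.$$

Under the hypotheses, $G$ is stochastic and $I-U$ is a nonsingular M-matrix [2, Chapter 4]. By [18], we have $\pi_0=\pi_0\bar B_0$ and, for $i\ge1$,

$$\pi_i(I-U_0)=\pi_0\bar B_i+\sum_{0<l<i}\pi_lU_{i-l}.$$

Summation gives $(\sum_{i\ge1}\pi_i)(I-U)=\pi_0\sum_{i\ge1}\bar B_i$, which determines the normalization.

Consider the identity $zI-\sum A_iz^i=(I-\sum U_iz^i)(zI-G)$ and its derivative at $z=1$. They show that $G$ has a unique invariant probability vector $g$, and that

$$\nu(I-U)=|\mu|\,g.$$

Also $(I-U_0)\mathbf e=A_0\mathbf e$. The quantities $\nu$ and $\mu$ are computed exactly.

By the matrix-tree theorem, the invariant vectors of $G$ and $\bar B_0$ are ratios of polynomials in the off-diagonal entries, with nonnegative coefficients and degree at most $k$. The same holds for the inverse of an M-matrix specified by the moduli of its off-diagonal entries and by its nonnegative row or column sums; compare [1], [13].

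Apply this to $I-U_0$ and $\operatorname{diag}(\nu)(I-U)$, recomputing the diagonals from these data. If the entries of $G$ are known within factors $e^{\pm\delta}$, then those of $\pi_i$ are obtained within factors $e^{\pm\delta(i+1)(kd)^{O(1)}}$. Theorem 11 completes the proof. □

**Proposition 13** *Consider algorithms that use only arithmetic operations, comparisons and the constants 0 and 1. Already for $k=d=2$, absolute error $\epsilon$ requires $\Omega(\log\log\epsilon^{-1})$ operations. No bounded number of operations gives relative error $1/2$ in every entry for all inputs.*

Proof. For $0<x<1$, take $A_1=0$ and

$$A_0=\begin{pmatrix}(1-x)/2&x/2\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1/2&0\\0&0\end{pmatrix}.$$

Then $G_{12}=\sqrt x$. The first claim follows by rescaling from the bound of [6], according to which approximating the square root on $[1,2]$ within $\epsilon$ requires $\Omega(\log\log\epsilon^{-1})$ such operations.

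An algorithm with a bounded number of operations follows the same branch for all sufficiently small $x$. On that branch it outputs a rational function of $x$. This function is either zero or asymptotic to $cx^i$ with $i$ an integer, so it cannot stay between $\sqrt x/2$ and $3\sqrt x/2$. □
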